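# Model Selection Error Rates as a Function of the Penalty in Nested vs. Nonnested Normal Linear Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AIC, HQ, RIC and BIC differ only in the penalty charged per parameter, and they are often ranked by simulated model selection error rates. We ask which rankings such a study can produce. For nested normal linear models, one of which contains the true mean, we prove that the probability of correct selection is a log-concave function of the logarithm of the penalty. This holds at every sample size and for every design and signal, with known or unknown variance. Hence a criterion is never worse than both a more lightly and a more heavily penalized one. If the correct candidate is neither the smallest nor the largest, the best penalty is unique. The proof rests on a new inequality for partial sums of noncentral chi-square variables. Without nesting there is no restriction: for unknown variance and any $n\ge4$, every ranking of finitely many distinct penalties occurs for some list of normal linear models.

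Keywords: Information criteria, Log-concavity, Model selection error rate, Nested models, Noncentral chi-square distribution.

## 1 INTRODUCTION

Joo, Casella and Wells (2006) compared the error rates of AIC, HQ, RIC and BIC when a regression spline competes with parametric models. With two candidates, they observed that the error rates are ordered as the penalties are, or in reverse. With three candidates, their simulations favored AIC in one setting and BIC in another, and they suggested that other settings would favor HQ or RIC. They concluded that examples must be chosen with care. Our question is how much freedom the choice of example leaves. Can it produce any ranking? In particular, can HQ be worse than both AIC and BIC?

The dependence of selection probabilities on the penalty has been studied in several ways. Shibata (1976), Woodroofe (1982) and Zhang (1992) used random walks to obtain limiting selection probabilities for nested models. With a fixed true model, underfitting disappears in the limit and the error rate decreases with the penalty. For finite samples, Chaurasia and Harel (2013) proposed a functional form for true model selection rates, and Mariani, Giorgetti and Chiani (2015) designed the penalty by controlling the probability of overfitting. Müller and Welsh (2010) examined the interval of penalties at which a given model is chosen for a given data set. The probability that a random interval covers a point can have many modes, so this interval property does not settle our question. We know of no earlier theorem on the shape of the finite sample error rate when both kinds of error are possible.

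The closest analytic results concern a single variable. Finner and Roters (1997) showed that a noncentral chi-square tail is log-concave when there are at least two degrees of freedom. Yu (2011) proved log-concavity in the square root of the threshold down to one degree of freedom, and Gaunt and Ouimet (2026) treated densities of weighted sums and differences of two such variables. Underfitting involves a joint tail of many dependent sums, whose increments usually have one degree of freedom and are then not log-concave. Theorem 2 below handles this joint tail. It is a counterpart of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004), with an arbitrary mean in place of a zero mean, and the complement of a union of cylinders in place of a symmetric convex set.

Section 2 describes the models and criteria. Section 3 shows that the success probability is unimodal in the penalty for nested candidates, and that each of the four criteria can be the best. Section 4 shows that every ranking is possible for nonnested candidates. Detailed proofs are in the Appendix.

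## 2 CANDIDATE MODELS AND INFORMATION CRITERIA

Let $y\sim N(\mu,\sigma^2I_n)$. A candidate model $\mathcal M_j$, $j=1,\dots,K$, is a linear subspace of $\mathbb R^n$ of dimension $J_j<n$, with residual sum of squares $RSS_j$. For a penalty $a>0$, the criterion chooses the candidate with the largest value of the maximized log-likelihood minus $aJ_j$. Up to a term common to all candidates, this value is

$$
IC_j=-\frac n2\log RSS_j-aJ_j\qquad\text{or}\qquad IC_j=-\frac{RSS_j}{2\sigma^2}-aJ_j, \tag{1}
$$

according as $\sigma^2$ is unknown or known. Ties have probability zero. In the notation of Joo, Casella and Wells (2006):

- AIC has $a=1$.
- HQ has $a=\log\log n$.
- RIC has $a=\log J_\cup$, where $J_\cup$ is the dimension of the encompassing model spanned by all candidates.
- BIC has $a=\frac12\log n$.

Fix a candidate $\mathcal M_k$ that contains $\mu$, and let

$$
p(a)=P[\mathcal M_k\text{ is chosen with penalty }a].
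$$

When $\mathcal M_k$ is the smallest candidate containing $\mu$, the model selection error rate is $1-p(a)$. The candidates are *nested* if $\mathcal M_1\subsetneq\cdots\subsetneq\mathcal M_K$.

**Example 1** *Polynomials and a regression spline*

Take $n>6$ equally spaced predictor values. Let $\mathcal M_1$ be the quadratic regression, $\mathcal M_2$ the cubic regression and $\mathcal M_3$ the cubic spline with two equally spaced knots. These candidates are nested. Their dimensions, 3, 4 and 6, are those of the three-candidate study of Joo, Casella and Wells (2006). If the true mean is cubic, a small penalty tends to choose the spline and a large penalty tends to choose the quadratic.

## 3 ERROR RATES WHEN THE CANDIDATES ARE NESTED

**Theorem 1** *Suppose that the candidates are nested and $\mu\in\mathcal M_k$. For either criterion in (1), $\log p(a)$ is a concave function of $\log a$, and it is strictly concave if $k<K$. If $1<k<K$, there is a unique $a^*\in(0,\infty)$ such that $p$ is strictly increasing on $(0,a^*]$ and strictly decreasing on $[a^*,\infty)$.*

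**Proof** We give an outline here and the details in Appendix A. The probability factors as $p=AF$, where $A$ is the probability that $\mathcal M_k$ beats every larger candidate and $F$ is the probability that it beats every smaller one. The event defining $A$ is convex in logarithmic coordinates. The event defining $F$ is not, and for it we use the next theorem. ■

**Theorem 2** *Let $X_i\sim N(\xi_i,1)$, $i=1,\dots,\nu$, be independent with arbitrary means, and let $S_j=X_1^2+\cdots+X_j^2$. Then*

$$
G(t_1,\dots,t_\nu)=P\left[S_1>e^{t_1},\dots,S_\nu>e^{t_\nu}\right]
$$

*is log-concave on $\mathbb R^\nu$. The same is true if some of the constraints are omitted.*

**Proof** See Appendix B. ■

For $\nu=1$ this follows from Yu (2011). Log-concavity in the thresholds themselves is false, as the central $\chi^2_1$ tail shows.

**Corollary 1** *Under the conditions of Theorem 1, if $a_1<a_2<a_3$, then*

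$$
p(a_2)\ge p(a_1)^{\lambda}p(a_3)^{1-\lambda},\qquad \lambda=\frac{\log(a_3/a_2)}{\log(a_3/a_1)}.
$$

*Consequently, at most $2^{m-1}$ of the $m!$ strict rankings of $m$ given penalties can occur.*

**Proof** The inequality restates concavity. It forces the worst criterion to have the smallest or the largest penalty. Remove that criterion and repeat. ■

For $n\ge16$ we have $1<\log\log n<\frac12\log n$, so HQ is never worse than both AIC and BIC in this setting. Of the 24 rankings of four criteria with distinct penalties, at least 16 are impossible. The identity of the best criterion is much less restricted.

**Corollary 2** *Suppose that the candidates are nested, $1<k<K$, and $\mu=\tau\mu_0$ with $\mu_0\in\mathcal M_k\setminus\mathcal M_{k-1}$. Then $a^*(\tau)$ is continuous on $[0,\infty)$ and tends to infinity with $\tau$. In Example 1, with $k=2$, unknown variance and $n\ge12$, every $a\ge1$ is the unique best penalty for some $\tau>0$.*

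**Proof** See Appendix C. ■

For nested candidates, this confirms the suggestion of Joo, Casella and Wells (2006) about HQ and RIC.

**Remark 1** *Spline Candidates with Unrelated Knots*

Suppose that $\mathcal M_1\subsetneq\cdots\subsetneq\mathcal M_k$, and that the other candidates contain $\mathcal M_k$ but need not contain one another. If $\sigma^2$ is known, $\log p$ is still concave in $\log a$. The factorization and the factor $F$ are unchanged, and $A(a)=\gamma(\sqrt a\,C)$, where $\gamma$ is the standard Gaussian measure on $\mathcal M_k^\perp$ and $C$ is an intersection of symmetric convex cylinders. The (B)-theorem states that $\gamma(e^tC)$ is log-concave in $t$ for every symmetric convex $C$.

**Remark 2** *Criteria of $C_p$ Type*

For the candidates of Remark 1, consider minimizing $RSS_j+2a\hat\sigma^2J_j$, where $\hat\sigma^2$ is the residual mean square of the encompassing model and $J_\cup<n$. The differences of the $RSS_j$ are independent of $\hat\sigma^2$. The success probability is therefore $E\,p(a\hat\sigma^2/\sigma^2)$, with $p$ computed for known variance. Since $\log\hat\sigma^2$ has a log-concave density, fact (P) of the Appendix shows that this probability is also log-concave in $\log a$.

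## 4 ERROR RATES WHEN THE CANDIDATES ARE NOT NESTED

Throughout this section the variance is treated as unknown, and its true value is 1.

### 4.1 Three Candidate Models

A single nonnested candidate can destroy unimodality.

**Example 2** *The middle penalty is the worst*

Let $n\ge5$ and let $e_i$ be the coordinate vectors. Take $\mathcal M_1=\mathrm{span}(e_1)$, $\mathcal M_2=\mathrm{span}(e_1,e_2)$, $\mathcal M_3=\mathrm{span}(e_2,e_3,e_4)$ and $\mu=e_1+\tau e_2$ with $\tau>0$. Put $b=2a/n$, $V=y_3^2+y_4^2$ and $Q=\sum_{i\ge5}y_i^2$. The correct model $\mathcal M_2$ is chosen when $y_2^2>(e^b-1)(V+Q)$ and the event $B_b=\{V+Q<e^b(y_1^2+Q)\}$ occurs. The probability

$$
P[B_b]=1-E\exp\left[-\tfrac12\{e^by_1^2+(e^b-1)Q\}\right]
$$

is smooth and strictly increasing in $b\ge0$, and $p(0+)=P[B_0]$.

Fix $a_3$ and take $\tau$ so large that $p(a_3)>P[B_0]$. As $b\to0$,

$$
p(a)\le P[B_b]-P[B_0,\,Q>1]\,P[y_2^2\le b]\le P[B_0]+O(b)-c\sqrt b
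$$

for some $c>0$. Hence $p(a_2)<p(0+)$ for some $a_2<a_3$. For small enough $a_1<a_2$, it follows that $p(a_2)<\min\{p(a_1),p(a_3)\}$.

### 4.2 Many Candidate Models

**Theorem 3** *Let $n\ge4$, $0<a_1<\cdots<a_m$ and $\varepsilon>0$, and let $(i_1,\dots,i_m)$ be any permutation of $(1,\dots,m)$. There is a finite list of candidates of dimension at most three, and a mean $\mu$ lying in exactly one of them, such that the criterion with unknown variance has error rates*

$$
1-p(a_{i_1})<\cdots<1-p(a_{i_m})<\varepsilon .
$$

**Proof** We give an outline here and the details in Appendix D. We arrange a large region of the sample space on which the correct model wins at all $m$ penalties. For each $i$, we add a small region on which it wins at $a_i$ and at none of the other penalties. The sizes of these regions can be chosen separately. ■

Because $n$ is fixed in advance, the penalties may depend on $n$, as those of HQ and BIC do. The theorem concerns the order of the error rates. The list it produces may be long, and the differences may be small.

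## 5 SUMMARY

For nested normal linear candidates that include a correct model, the probability of correct selection is log-concave in the logarithm of the penalty. In the polynomial and spline comparison of Example 1, the choice of signal can make any penalty $a\ge1$ the winner when $n\ge12$. No nested example can make an intermediate penalty the loser. With nonnested candidates and unknown variance, any ranking can be produced. We have not treated the case in which no candidate contains the true mean, or all-subsets selection with correlated predictors.

## 6 REFERENCES

Barlow, R.E., Marshall, A.W. and Proschan, F. (1963) Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, **34**, 375-389.

Chaurasia, A. and Harel, O. (2013) Model selection rates of information based criteria. *Electronic Journal of Statistics*, **7**, 2762-2793.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, **214**, 410-427.

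Finner, H. and Roters, M. (1997) Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons. *Statistica Sinica*, **7**, 771-787.

Gaunt, R.E. and Ouimet, F. (2026) Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499.

Joo, Y., Casella, G. and Wells, M. (2006) Model selection error rates in nonparametric vs. parametric model comparisons. Manuscript. A later version appeared in *IMS Collections*, **6** (2010), doi:10.1214/10-IMSCOLL612.

Mariani, A., Giorgetti, A. and Chiani, M. (2015) Model order selection based on information theoretic criteria: design of the penalty. *IEEE Transactions on Signal Processing*, **63**, 2779-2789.

Müller, S. and Welsh, A.H. (2010) On model selection curves. *International Statistical Review*, **78**, 240-256.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335-343.

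Savits, T.H. (1985) A multivariate IFR class. *Journal of Applied Probability*, **22**, 197-204.

Shibata, R. (1976) Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika*, **63**, 117-126.

Siegel, A.F. (1979) The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*, **66**, 381-386.

Woodroofe, M. (1982) On model selection and the arc sine laws. *Annals of Statistics*, **10**, 1182-1194.

Yu, Y. (2011) On log-concavity of the generalized Marcum Q function. arXiv:1105.5762.

Zhang, P. (1992) On the distributional properties of model selection criteria. *Journal of the American Statistical Association*, **87**, 732-737.

## APPENDIX

Log-concave functions are allowed to vanish. We use two facts.

**(P)** If $H(x,t)$ is jointly log-concave, then $\int H(x,t)\,dx$ is log-concave in $t$ (Prékopa 1973).

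**(C)** If a log-concave function is nonincreasing in certain arguments, it remains log-concave when convex functions are substituted for those arguments. This is immediate from the definitions.

### A Proof of Theorem 1

Take $\sigma=1$ and write $d_j=|J_j-J_k|$. We first treat unknown variance, with $b=2a/n$.

*Factorization.* Let $Q=RSS_k$ and, for $j>k$, let $E_j=\log(RSS_{j-1}/RSS_j)$. Because $\mu\in\mathcal M_k$, the differences $RSS_{j-1}-RSS_j$ for $j>k$, together with $RSS_K$, are independent central chi-square variables. They are also independent of the projection of $y$ on $\mathcal M_k$. By the beta-gamma independence property, $Q,E_{k+1},\dots,E_K$ are independent, and

$$
e^{-E_j}\sim\mathrm{Beta}(\alpha_j,\beta_j),\qquad \alpha_j=\frac{n-J_j}2\ge\frac12,\quad \beta_j=\frac{J_j-J_{j-1}}2\ge\frac12 .
$$

Choose an orthonormal basis of $\mathcal M_k$ whose first $d_j$ vectors span $\mathcal M_k\cap\mathcal M_j^\perp$, for each $j<k$. Let $X_i$ be the coordinates of the projection of $y$ in this basis. Then $RSS_j=Q+S_{d_j}$ for $j<k$, in the notation of Theorem 2. Therefore $p=AF$, where

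$$
A=P[E_{k+1}+\cdots+E_j<bd_j\text{ for all }j>k],\qquad
F=P[S_{d_j}>Q(e^{bd_j}-1)\text{ for all }j<k].
$$

Both factors are positive. Put $t=\log b$.

*The factor $A$.* The density of $E_j$ is proportional to $e^{-\alpha_jx}(1-e^{-x})^{\beta_j-1}$. The log-density of $\log E_j$, at the point $\log x$, therefore has derivative

$$
1-\alpha_jx+(\beta_j-1)\frac{x}{e^x-1}.
$$

The derivative of $x/(e^x-1)$ lies in $[-\frac12,0]$, so the derivative of this expression in $x$ is at most $-\alpha_j+\frac14<0$. Hence $v_j=\log E_j$ has a log-concave density. The constraints $\log\sum_{i=k+1}^je^{v_i}<t+\log d_j$ define a convex set of points $(v,t)$. By (P), $\log A$ is concave in $t$.

Now suppose that $k<K$. The density of $E_j$ has the form $x^{\beta_j-1}\chi_j(x)$, with $\chi_j$ analytic in a neighborhood of $[0,\infty)$. Thus

$$
A=b^{\sum\beta_j}\int_{\mathcal C}\prod_{j>k}x_j^{\beta_j-1}\chi_j(bx_j)\,dx
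$$

for a fixed bounded set $\mathcal C$, and $\log A$ is analytic in $t$. If it were affine on an interval, it would be affine on $\mathbb R$. This is impossible, because $A\to0$ as $b\to0$ and $A\to1$ as $b\to\infty$. So $\log A$ is strictly concave, and $A$ is strictly increasing.

*The factor $F$.* Given $\log Q=v$, the logarithms of the thresholds are

$$
v+\log\{\exp(d_je^t)-1\}=v+\log\sum_{r\ge1}\frac{d_j^re^{rt}}{r!},
$$

which are convex in $(v,t)$. By Theorem 2 and (C), the conditional probability is log-concave in $(v,t)$. The density of $\log Q$ is proportional to $\exp\{(n-J_k)v/2-e^v/2\}$, which is log-concave. By (P), $\log F$ is concave in $t$.

*Known variance.* Take $b=2a$ and $E_j=RSS_{j-1}-RSS_j$. The density of $E_j$ is proportional to $x^{\beta_j-1}e^{-x/2}$, so the argument for $A$ applies again. The thresholds in $F$ are $bd_j$, and Theorem 2 applies directly.

Finally, if $1<k<K$, then $A\to0$ as $a\to0$ and $F\to0$ as $a\to\infty$. The strictly concave function $\log p$ thus tends to $-\infty$ at both ends, which gives the last assertion. ■

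### B Proof of Theorem 2

For $s>e^t$ define

$$
N(s,t)=\int_0^{\varphi}\cosh(\sqrt s\cos\theta)\,d\theta,\qquad \varphi=\arccos\sqrt{e^t/s},
$$

and put $N(s,t)=0$ otherwise.

**Lemma 1** *The function $N$ is nondecreasing in $s$ and jointly log-concave in $(s,t)$.*

We first deduce the theorem. Pointwise limits preserve log-concavity, so constraints can be omitted by letting $t_j\to-\infty$. For the same reason, and by symmetry, we may assume that $\nu\ge2$ and that all $\xi_i>0$.

We represent $X_2^2$ as $Z^2+W_2$, where $Z\sim N(0,1)$ and $W_2$ is an independent noncentral chi-square variable with zero degrees of freedom (Siegel 1979). That is, $W_2$ is a mixture of $\chi^2_{2r}$ variables with Poisson$(\xi_2^2/2)$ weights. For $i\ge3$ let $W_i=X_i^2$. The law of $W_i$ is proportional to $e^{-w/2}dK_i(w)$, where $K_i(w)=0$ for $w<0$ and, for $w\ge0$,

$$
K_2(w)=\sum_{r\ge0}\frac{(\xi_2^2w/4)^r}{(r!)^2}=I_0(\xi_2\sqrt w),\qquad K_i(w)=\sinh(\xi_i\sqrt w)\quad(i\ge3).
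$$

Each $K_i$ is log-concave. For $i=2$ this follows from the product formula $I_0(\xi\sqrt w)=\prod_r(1+\xi^2w/j_r^2)$, where the $j_r$ are the positive zeros of the Bessel function of order zero. For $i\ge3$, the logarithmic derivative $\xi_i\coth(\xi_i\sqrt w)/(2\sqrt w)$ is decreasing.

By polar coordinates, the subdensity of $X_1^2+Z^2$ at $x$ on the event $\{X_1^2>e^{t_1}\}$ is a constant multiple of $e^{-x/2}N(\xi_1^2x,\,t_1+\log\xi_1^2)$. Taking $s=S_\nu$ as a variable of integration gives

$$
G(t)=\text{const}\int H(s,w,t)\,ds\,dK_2(w_2)\cdots dK_\nu(w_\nu),
$$

where

$$
H=e^{-s/2}\,N\Big(\xi_1^2\big(s-\textstyle\sum_{i\ge2}w_i\big),\ t_1+\log\xi_1^2\Big)\displaystyle\prod_{j=2}^{\nu}1\Big\{s-\sum_{i>j}w_i>e^{t_j}\Big\}.
$$

By Lemma 1, $H$ is log-concave in $(s,w,t)$ and nonincreasing in each $w_i$.

The next substitution is adapted from the theory of increasing failure rates (Barlow, Marshall and Proschan 1963, Savits 1985). Let $w_i(v)=\min\{w\ge0:K_i(w)\ge e^v\}$. Its epigraph $\{(v,w):w\ge0,\ v\le\log K_i(w)\}$ is convex, so $w_i$ is a convex function. It maps the measure $e^vdv$ on $\mathbb R$ to $dK_i$. Hence

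$$
G(t)=\text{const}\int H\big(s,w_2(v_2),\dots,w_\nu(v_\nu),t\big)\,e^{v_2+\cdots+v_\nu}\,ds\,dv,
$$

and the theorem follows from (C) and (P). ■

**Proof of Lemma 1** Both $\varphi$ and the integrand increase with $s$, which gives monotonicity. The set $\{s>e^t\}$ is convex, so it remains to check the second derivatives of $\log N$ on this set.

*Step 1: reduction to one inequality.* Put $r=\log s$ and $u=t-r$. The substitution $e^v=\cos^2\theta$ gives

$$
N=\int_u^0f(r,v)\,dv,\qquad f(r,v)=\frac{\cosh x}{2\sqrt{e^{-v}-1}},\qquad x=e^{(r+v)/2}.
$$

Here $x$ runs from $x_0=R\cos\varphi$ to $R=\sqrt s$. Let $E$ denote expectation under the density $f/N$ on $(u,0)$. With $g(x)=x\tanh x$, define

$$
z=Eg(x),\quad \psi=z-g(x_0),\quad q=1+g(x_0),\quad h=\frac{f(r,u)}N,\quad D=z^2+z-Ex^2 .
$$

Note that $0\le\psi\le z$. Differentiation gives

$$
f_r=\tfrac12gf,\qquad f_{rr}=\tfrac14(x^2+g)f,\qquad f_v=\tfrac12\{g+(1-e^v)^{-1}\}f .
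$$

Writing $\Phi(r,u)=\log N$, we obtain

$$
\Phi_{rr}-\Phi_r=-\frac D4,\qquad \Phi_u=-h,\qquad \Phi_{ru}=\frac{h\psi}2,\qquad \Phi_{uu}\le-\frac{hq}2 .
$$

Consider the line $\epsilon\mapsto(s+\alpha s\epsilon,\ t+\beta\epsilon)$ and put $\gamma=\beta-\alpha$. At $\epsilon=0$ we have $r'=\alpha$, $r''=-\alpha^2$, $u'=\gamma$ and $u''=\alpha^2$. The second derivative of $\log N$ along the line is therefore at most

$$
-\Big(\frac D4+h\Big)\alpha^2+h\psi\alpha\gamma-\frac{hq}2\gamma^2\ \le\ \Big(\frac{h\psi^2}{2q}-h-\frac D4\Big)\alpha^2 .
$$

So it suffices to prove

$$
2h\Big(\frac{\psi^2}q-2\Big)\le D. \tag{2}
$$

*Step 2: $D\ge0$ always, and $D\ge0.3z$ if $z>\sqrt2$.* Let $\kappa=R\coth R-1$. Since $x\coth x$ is increasing, $x^2\le(1+\kappa)g(x)$ for $x\le R$. Thus $D\ge z(z-\kappa)$.

The function $g(R\cos\theta)$ is decreasing in $\theta$, so $z$ is at least its value for $\varphi=\pi/2$. That value is $\rho=RI_1(R)/I_0(R)$. As functions of $R$, these quantities satisfy $R\rho'=R^2-\rho^2$ and $R\kappa'=R^2-\kappa^2-\kappa$. Hence $\delta=\rho-\kappa$ satisfies

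$$
R\delta'=\kappa-\delta(2\kappa+\delta).
$$

Near zero, $\delta\sim R^2/6$. At a zero of $\delta$ we would have $\delta'>0$, so $\delta>0$ for all $R>0$. This proves $D\ge0$.

Next, $\rho(2)=1.395\ldots$ and $\kappa(2)=1.074\ldots$, so $\delta(2)>0.3$. If $R\ge2$ and $\delta=0.3$, then $R\delta'=0.4\kappa-0.09>0$. Hence $z-\kappa\ge\delta>0.3$ for all $R\ge2$. If $R<2$ and $z>\sqrt2$, then $z-\kappa>\sqrt2-\kappa(2)>0.3$.

*Step 3: proof of (2).* If $\psi^2\le2q$, then (2) follows from $D\ge0$. Suppose that $\psi^2>2q$, so that $z\ge\psi>\sqrt2$. Put $\Delta=R-x_0$. Chebyshev's integral inequality for two increasing functions gives

$$
N=\int_{x_0}^R\frac{\cosh x}{\sqrt{R^2-x^2}}\,dx\ \ge\ \frac\varphi\Delta(\sinh R-\sinh x_0)\ \ge\ \frac\varphi\Delta\cosh x_0\sinh\Delta .
$$

Now $2h=\cosh x_0\cot\varphi/N$, $\ \Delta\cot\varphi=x_0\tan(\varphi/2)$ and $\tan(\varphi/2)\le2\varphi/\pi$. Also $x_0\le q$, because $x-g(x)=2x/(e^{2x}+1)<1$. Therefore

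$$
2h\le\frac{2q}{\pi\sinh\Delta}.
$$

Since $g''=2(1-g)\,\mathrm{sech}^2x$, the derivative $g'$ is largest at the point where $g=1$, and there $g'(x)=x$. As $g(1.2)=1.0003\ldots>1$, we have $g'\le1.2$. Thus $\psi\le g(R)-g(x_0)\le1.2\Delta$, and

$$
2h\Big(\frac{\psi^2}q-2\Big)\le\frac2\pi\cdot\frac{\psi^2-2}{\sinh(\psi/1.2)} . \tag{3}
$$

For $\psi\ge\sqrt2$,

$$
\psi-\frac2\psi\ \le\ 1.35\psi-1.67\ \le\ 0.47\,(3.13\psi-3.9)\ \le\ 0.47\sinh(\psi/1.2).
$$

The first inequality holds because $0.35\psi+2/\psi\ge2\sqrt{0.7}>1.67$. The second is equivalent to $0.1211\psi\ge0.163$. The third follows from the tangent line of $\sinh$ at 2.

So the right side of (3) is at most $(0.94/\pi)\psi<0.3z\le D$. ■

### C Proof of Corollary 2

For each $a$, the probability $p_\tau(a)$ is continuous in $\tau$. Let $a_-<a^*(\tau_0)<a_+$. For $\tau$ near $\tau_0$, $p_\tau(a^*(\tau_0))$ exceeds both $p_\tau(a_-)$ and $p_\tau(a_+)$. By unimodality, $a_-<a^*(\tau)<a_+$. This proves continuity.

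As $\tau\to\infty$, we have $F\to1$, while $A$ does not depend on $\tau$ and is strictly increasing. For each $a$, it follows that eventually $p_\tau(2a)>p_\tau(a)$, and so $a^*(\tau)>a$.

For Example 1 it remains to show that $a^*(0)<1$. Here $A=1-e^{-ca}$, with $c=2(n-6)/n\ge1$. At $\tau=0$ we have $F=P[E>2a/n]$, where $E$ has density proportional to $e^{-(n-4)x/2}(1-e^{-x})^{-1/2}$. The second factor is decreasing, so the hazard rate of $E$ is at least $(n-4)/2$. Therefore

$$
\frac{d\log p_0}{da}(1)\le\frac c{e^c-1}-\frac{n-4}n\le\frac1{e-1}-\frac23<0. \qquad\blacksquare
$$

### D Proof of Theorem 3

With $\omega=e^{a/n}$, the criterion minimizes $\omega^{\dim\mathcal M}\,\mathrm{dist}(y,\mathcal M)$. Put $\omega_i=e^{a_i/n}>1$. We first solve the corresponding problem for infinitely many affine subspaces (flats) of $\mathbb R^{n-1}$, and then pass to finitely many linear subspaces of $\mathbb R^n$.

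Let $Z\sim N(0,I_{n-1})$ and let $L$ be the first coordinate axis. For a family of flats, define the set on which $L$ wins:

$$
W(\omega)=\{x:\ \omega\,\mathrm{dist}(x,L)\le\omega^{\dim V}\mathrm{dist}(x,V)\text{ for all }V\text{ in the family}\}.
$$

*Step 1: the family.* Choose $\rho$ with $P[|Z|<\rho/2]>1-\varepsilon$, and put $\rho'=(\omega_m+1)\rho$. Choose $\lambda\in(0,1)$ with $\lambda\omega_i+1/\omega_i>2$ for all $i$. Let $c_i=iTe_1+e_2$ and $\eta_i\in(0,1]$, and let $B_i$ be the open ball with center $c_i$ and radius $\omega_i+\eta_i$. The family consists of:

1. all points outside the open ball $B(0,\rho')$ and outside every $B_i$;
2. all lines orthogonal to $e_1$ that lie in $\{|x_1|\le\rho'\}$ and miss $B(0,\rho)$;
3. for each $i$, all two-dimensional planes contained in a hyperplane $\{\langle x-c_i,u\rangle=s\}$ with $|u|=1$, $|u_1|\ge\sqrt{1-\lambda^2}$ and $1/\omega_i+\eta_i\le s\le\omega_m+1$.

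Take $T$ so large that, for all choices of the $\eta_i$, the following hold. The balls in item 1 have disjoint closures. The lines are at distance at least 2 from every $c_i$. The planes of index $i$ are at distance at least $\rho'$ from 0 and at least 2 from each $c_j$, $j\ne i$. The last requirement can be met because $|u_1|$ is bounded below. No flat in the family contains 0.

*Step 2: the winning set outside the $B_i$.* Let $\omega\in\{\omega_1,\dots,\omega_m\}$, and ignore the null set $L$. If $|x|\ge\rho'$ and $x\notin\bigcup B_i$, then $x$ is itself in the family, so $x\notin W(\omega)$. If $\rho\le|x|<\rho'$, the family contains a line through $x$ orthogonal to both $e_1$ and $x$, since $n-1\ge3$. Again $x\notin W(\omega)$.

If $|x|<\rho$, all points and planes of the family are at distance at least $\omega_m\rho$ from $x$, and they cannot beat $L$. Comparisons with lines do not involve $\omega$. Hence $W(\omega)\cap B(0,\rho)$ does not depend on $\omega$. It contains $B(0,\rho/2)$, so its probability $\pi_0$ exceeds $1-\varepsilon$.

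*Step 3: the winning set in $B_i$.* Let $x\in W(\omega)\cap B_i$, $\delta=|x-c_i|$ and $r=\mathrm{dist}(x,L)>0$. The boundary of $B_i$ contains a point at distance $\omega_i+\eta_i-\delta$ from $x$. Rotating the direction of $x-c_i$ by at most $\arccos\lambda$ gives an admissible $u$ with $\langle x-c_i,u\rangle\ge\lambda\delta$. Hence some plane of index $i$ is within distance $(1/\omega_i+\eta_i-\lambda\delta)_+$ of $x$. It follows that

$$
\omega r\le\omega_i+\eta_i-\delta,\qquad r/\omega\le1/\omega_i+\eta_i-\lambda\delta .
$$

Divide the first inequality by $\omega_i$, multiply the second by $\omega_i$, and add:

$$
r\Big(\frac\omega{\omega_i}+\frac{\omega_i}\omega\Big)\le2+\eta_i\Big(\omega_i+\frac1{\omega_i}\Big)-\delta\Big(\lambda\omega_i+\frac1{\omega_i}\Big). \tag{4}
$$

The left side is at least $2r\ge2-2\delta$. By the choice of $\lambda$, this gives $\delta\le C\eta_i$, where $C$ does not depend on the $\eta$'s. Then $r\ge1-C\eta_i$. For all sufficiently small $\eta_i$, (4) therefore excludes $\omega=\omega_j$ with $j\ne i$.

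Conversely, let $|x-c_i|=\delta\le\eta_i/(1+\omega_i)$, so that $r\le1+\delta$. The distance from $x$ to a member of the family is at least

- $\omega_i+\eta_i-\delta\ge\omega_ir$ for a point;
- $1/\omega_i+\eta_i-\delta\ge r/\omega_i$ for a plane of index $i$;
- $2-\delta\ge r$ for any other flat.

Hence $x\in W(\omega_i)$. We conclude that, for small $\eta$'s, $P[Z\in W(\omega_i)]=\pi_0+\pi_i$, where

$$
P\Big[|Z-c_i|\le\frac{\eta_i}{1+\omega_i}\Big]\le\pi_i\le P\big[|Z-c_i|\le C\eta_i\big].
$$

Choosing $\eta_{i_1},\eta_{i_2},\dots$ successively small enough gives $\pi_{i_1}>\cdots>\pi_{i_m}>0$.

*Step 4: a finite list of linear models.* The complement of $W(\omega_i)$ is a union of open sets, one for each flat, and it has a countable subcover. Hence a finite subfamily approximates all $m$ probabilities closely enough to preserve the strict inequalities. A tie between $L$ and a flat of this subfamily occurs on the zero set of a nonzero polynomial, which has probability zero.

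For each flat $V$ of the subfamily, and for $V=L$, let

$$
V_\tau=\mathrm{span}\{(\tau,v):v\in V\}\subset\mathbb R\times\mathbb R^{n-1},
$$

which has dimension $\dim V+1\le3$. Take these subspaces as the candidates, with $\mu=(\tau,0)$. Then $\mu\in V_\tau$ if and only if $0\in V$, so $L_\tau$ is the only candidate containing $\mu$.

Write $y=(\tau+Z_0,Z)$ and $V=v_0+V^0$, with $V^0$ linear. Since $(\tau,v_0)\in V_\tau$, and $V_\tau$ converges to $\mathbb R\times V^0$ as $\tau\to\infty$,

$$
\mathrm{dist}(y,V_\tau)=\mathrm{dist}\big((Z_0,Z-v_0),V_\tau\big)\to\mathrm{dist}(Z,V).
$$

By dominated convergence, each $p(a_i)$ tends to the corresponding winning probability for the finite subfamily. Any sufficiently large $\tau$ therefore gives the required ranking. ■
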